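# THE PRICE OF OMITTING PARAMETER SUFFICIENCY IN THE BERNOULLI BANDIT PROBLEM

Claude

*Autonomous unpublished manuscript*

## 0. Summary

Gray [7] proved that experiments can be selected, with no increase in risk, on the basis of statistics that are parameter sufficient (PARS), are policy sufficient (POLS), and determine the sampling cost. We determine what is lost in his leading example, extended to $k$ machines, when the first condition is omitted.

A player makes a known number $n$ of plays on $k$ Bernoulli machines. His *fortune* $S_j$ is the number of wins in the first $j$ plays. The sequence $\{S_j\}$ is POLS and determines the cost. It is not PARS, since it records neither which machines were played nor which paid. We consider rules based on $S_j$ alone. More generally, we allow a *supplement of size $m$*, meaning an arbitrary second statistic with at most $m$ values. Regret is the expected shortfall from always playing the best machine.

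**Theorem.** *For all $n\ge1$, $k\ge2$ and $1\le m\le k$, the minimax regret of rules based on the fortune and a supplement of size $m$ lies between two positive absolute multiples of*
$$\min\Big\{n,\ \sqrt{kn\,(1+m^{-1}\log k)}\Big\}.$$

Thus, for $n\ge k\log k$, the fortune alone gives the order $\sqrt{kn\log k}$. A supplement of size proportional to $\log k$ is necessary and sufficient to recover the unrestricted order $\sqrt{kn}$.

**Theorem.** *Fix $0\le\nu<\mu<1$. Suppose that one machine, of unknown label, pays with known probability $\mu$, and the others with probability at most $\nu$. If $k\to\infty$ and $n/(k\log k)\to\infty$, the minimax regret of rules based on the fortune alone is asymptotic to $\sqrt{2\mu(1-\mu)\,kn\log k}$.*

We also consider fixed $k$ and fixed payoff probabilities with a unique maximum less than 1. Regret $o(\sqrt n)$ is then attainable under all labelings of the machines if and only if the supplement has size at least $k$.

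## 1. Introduction

Gray [7] extended the sequential theory of sufficiency of Bahadur [3] to problems in which the experiments are chosen as sampling proceeds. His two conditions do different work. For each state of nature, POLS yields a rule based on the statistics that reproduces their marginal laws, as in Derman and Strauch [5]. PARS makes this rule the same for all states of nature. Gray gives an example in which POLS fails and his theorem fails with it. We study the other condition.

His two armed bandit supplies a natural test. The statistic he uses has three components, and he observes that the gambling cost depends only on the first, the fortune. That component satisfies every hypothesis of his Theorem 2.4 except PARS. One might expect it to be useless for learning, since it does not say where the winnings came from. We show that it attains the minimax order of regret for any fixed number of machines. As the number of machines grows, it loses a factor of exact order $\sqrt{\log k}$ when $n\ge k\log k$. The loss occurs even if all machines but one never pay.

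For unrestricted rules the minimax order is $\min\{n,\sqrt{kn}\}$. The lower bound is due to Auer, Cesa-Bianchi, Freund and Schapire [2], and the upper bound to Audibert and Bubeck [1]. At a fixed state of nature, regret $O(\log n)$ is attainable (Lai and Robbins [12]). For rules based on the fortune, we know of no earlier sublinear upper bound, and of no lower bound beyond those valid for all rules. Robbins' rule [15] of changing between two machines after each loss depends only on the parity of $j-S_j$, but its regret is in general linear.

The closest other work concerns limited memory. Cover [4] treats finite memory with a clock. Liau, Price, Song and Yang [13] obtain nearly optimal regret with a bounded number of stored words. Huang, Lyu, Zhu and Huang [11] restrict memory and adaptivity together. Hayashi and Tan [9] find the size of approximately sufficient statistics for a fixed experiment. In these papers the statistician decides what to store. Here the statistic is prescribed, and the obstruction comes from its random fluctuation rather than from its size.

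Several of our tools are standard. The lower bounds use a discrete form of the logarithmic transformation of stochastic control [6]. The upper bounds use Page's cumulative sums [14] and, when $m>1$, an optimistic index in the manner of [1] and [12]. Our rules are periodic in the fortune, a feature they share with Parrondo's games [8]. The main new step is Lemma 3.1, which applies the logarithmic transformation to the fortune conditioned on a good final outcome.

## 2. Selection based on the fortune

### 2.1. Problem

The state of nature is $\theta\in[0,1]^k$. At time $j=1,\dots,n$ the player uses machine $E_j\in\{1,\dots,k\}$ and observes $X_j\in\{0,1\}$. Given the past and $E_j=e$, the probability that $X_j=1$ is $\theta_e$. Put $S_j=X_1+\dots+X_j$ and $\mu=\max_e\theta_e$. The *regret* of a selection rule $\gamma$ is
$$\rho(\theta,\gamma)=n\mu-\mathbb E_{\theta,\gamma}S_n. \tag{1}$$
Gray's sampling cost is $n-2S_n$, so his risk is $2\rho(\theta,\gamma)$ plus a term that does not involve $\gamma$.

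A rule is *based on the fortune and a supplement of size $m$* if the conditional law of $E_{j+1}$ given the past has the form
$$\gamma_j(\,\cdot\mid S_j,M_j),$$
where $M_j$ is a function of the past with values in $\{1,\dots,m\}$. Let $\Gamma_m$ be the class of all such rules, over all choices of $\{M_j\}$. Then $\Gamma_1$ is the class of rules based on $\{S_j\}$ in Gray's sense. As in [7], a rule may depend on $j$ and $n$, and it randomizes afresh at each play.

We do not require $M_j$ to be recursively computable. Thus $m$ measures how much the rule is told, and is not a bound on storage.

Write
$$V(n,k,m)=\inf_{\gamma\in\Gamma_m}\ \sup_{\theta}\rho(\theta,\gamma).$$
The proof of Theorem 5.1 of [2], which uses Bernoulli machines, gives an absolute constant $c_0>0$ such that every selection rule satisfies
$$\sup_\theta\rho(\theta,\gamma)\ge c_0\min\{n,\sqrt{kn}\}. \tag{2}$$

### 2.2. Consequences of policy sufficiency

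In this section and in Section 3, let $0\le\nu<\mu<1$, and let $\theta$ satisfy
$$\theta_1=\mu,\qquad \theta_e\le\nu\quad(e\ge2). \tag{3}$$
Let $\theta^i$ be $\theta$ with coordinates $1$ and $i$ exchanged. For a given $\gamma\in\Gamma_m$, let $P_i$ denote probability under $\theta^i$. Put $\sigma^2=\mu(1-\mu)$, and let $B(j,\cdot)$ be the binomial $(j,\mu)$ distribution function. For integers $x$ define
$$F_i(j,x)=P_i\{S_j\le x\},$$
$$q_i(j,x)=P_i\{X_{j+1}=1\mid S_j=x\},\qquad w_i(j,x)=P_i\{E_{j+1}=i\mid S_j=x\}.$$
The last two quantities are taken to be zero when $P_i\{S_j=x\}=0$.

**Lemma 2.1.** *At every $(j,x)$ with $0\le j<n$,*
$$\sum_{i=1}^k w_i\le m,\qquad q_i\le w_i\mu+(1-w_i)\nu, \tag{4}$$
$$F_i(j+1,x)=(1-q_i)F_i(j,x)+q_iF_i(j,x-1). \tag{5}$$
*The Markov chain that starts at $0$, moves from $x$ to $x+1$ with probability $q_i(j,x)$, and otherwise stays at $x$, has the distribution functions $F_i(j,\cdot)$. Moreover $F_i(j,x)\ge B(j,x)$ for $0\le j\le n$.*

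**Proof.** When $P_i\{S_j=x\}>0$, the number $w_i(j,x)$ is an average of the numbers $\gamma_j(i\mid x,u)$, $1\le u\le m$. It is therefore at most their sum. Summing over $i$ gives the first part of (4), and the second part follows from (3).

Equation (5) restates the identity
$$F_i(j+1,x)=F_i(j,x)-P_i\{S_j=x,\ X_{j+1}=1\}.$$
The distribution functions of the Markov chain obey the same recursion. The last assertion follows from (5) by induction, because $q_i\le\mu$. ∎

The first inequality in (4) is the only property of $\Gamma_m$ used in the lower bounds. It says that the states $\theta^1,\dots,\theta^k$ must compete for each point $(j,x)$.

Let
$$K(v,p)=v\log\frac vp+(1-v)\log\frac{1-v}{1-p}.$$

**Lemma 2.2.** *Let $0<y_0\le y_1$, $0\le w\le1$, $\nu\le v\le1$, and $0\le q\le w\mu+(1-w)\nu$. Then*
$$\log\{(1-q)y_1+qy_0\}\ge(1-v)\log y_1+v\log y_0-wK(v,\mu). \tag{6}$$

**Proof.** Jensen's inequality gives
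$$\log\{(1-\mu)y_1+\mu y_0\}\ge(1-v)\log y_1+v\log y_0-K(v,\mu), \tag{7}$$
with equality when $v=\mu y_0/\{(1-\mu)y_1+\mu y_0\}$.

The left side of (6) is nonincreasing and concave in $q$, and $q\le w\mu+(1-w)v$. Hence it is at least
$$w\log\{(1-\mu)y_1+\mu y_0\}+(1-w)\log\{(1-v)y_1+vy_0\}.$$
Apply (7) to the first term and concavity of the logarithm to the second. ∎

## 3. Lower bounds

### 3.1. A fixed number of machines

Let $\Phi$ be the standard normal distribution function.

**Theorem 3.1.** *Fix $m<k$ and a state $\theta$ satisfying (3). For any rules $\gamma^{(n)}\in\Gamma_m$, one for each horizon $n$,*
$$\liminf_{n\to\infty}\frac1{k\sqrt n}\sum_{i=1}^k\rho(\theta^i,\gamma^{(n)})\ \ge\ \sigma\int_{-\infty}^{\infty}\{\Phi(z)^{m/k}-\Phi(z)\}\,dz\ >0. \tag{8}$$

**Proof.** Fix $\varepsilon>0$ and let
$$H(j,x)=\frac1m\sum_{i=1}^k\log\{\varepsilon+F_i(j,x)\}.$$
By (4), (5) and (6), for every $v\in[\nu,1]$,
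$$H(j+1,x)\ge(1-v)H(j,x)+vH(j,x-1)-K(v,\mu). \tag{9}$$

We compare $H$ with $\log h$, where $h(j,x)=\varepsilon^{k/m}+B(j+j_0,x)$. This function satisfies
$$h(j+1,x)=(1-\mu)h(j,x)+\mu h(j,x-1).$$
The largest binomial probability tends to zero as the number of trials grows. We can therefore choose $j_0$, independently of $n$, so that
$$v(j,x)=\frac{\mu\,h(j,x-1)}{h(j+1,x)}\in[\nu,\mu]\qquad\text{for all }j\ge0\text{ and all }x.$$

We have $H(0,x)\ge\log h(0,x)$. For $x<0$ the two sides are equal, and for $x\ge0$ we use $(1+\varepsilon)^{k/m}\ge1+\varepsilon^{k/m}$. Taking $v=v(j,x)$ in (9) and using the case of equality in (7), we obtain $H\ge\log h$ by induction on $j$. The inequality of arithmetic and geometric means then gives
$$\frac1k\sum_{i=1}^kF_i(n,x)\ge B(n+j_0,x)^{m/k}-\varepsilon. \tag{10}$$

Now $\rho(\theta^i,\gamma^{(n)})=\sum_x\{F_i(n,x)-B(n,x)\}$, and every term is nonnegative by Lemma 2.1. Keep only the terms with $|x-n\mu|\le A\sigma\sqrt n$. By (10) and the central limit theorem, the left side of (8) is at least
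$$\sigma\int_{-A}^A\{\Phi(z)^{m/k}-\Phi(z)-\varepsilon\}\,dz.$$
Let $\varepsilon\to0$ and then $A\to\infty$. ∎

The condition $m<k$ cannot be weakened. A supplement of size $k$ can name the machine chosen by a nonrandomized rule with regret $O(\log n)$, such as those of [12].

**Example.** *Two armed bandit.* For $k=2$ and $m=1$ the integral in (8) is approximately $0.70$. However different the two machines are, provided that neither pays with certainty, rules based on the fortune have regret of order at least $\sqrt n$ under one of the two labelings. Rules based on Gray's full statistic can have regret $O(\log n)$ under both.

### 3.2. Many machines

For large $k$ and $m=1$, the integral in (8) has order $\sqrt k$ only. The argument shows that a shortfall of order $\sqrt{kn\log k}$ has probability at least a small negative power of $k$. We need to show that this probability is close to 1. To do so, we condition on the shortfall not occurring, and bound the effect of the conditioning by relative entropy.

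**Lemma 3.1.** *Let $\gamma\in\Gamma_m$, $v\in[\nu,1]$ and $\varepsilon>0$, and let $a$ and $D\ge1$ be integers. Let $\xi$ be a binomial $(n,v)$ variable. There is an $i$ such that $\pi=P_i\{S_n\ge a\}$ either is zero or satisfies*
$$P\{\xi\le a-D\}\,\log\Big(1+\frac1\varepsilon\Big)\le\frac{mn}{k}K(v,\mu)+\frac1D\sqrt{\frac{n\log(1/\pi)}{2(1-\mu)\varepsilon}}. \tag{11}$$

**Proof.** We first define an auxiliary walk running backward in time. Let $Y_n$ be uniform on $\{a-D,\dots,a-1\}$. Let $Y_j=Y_{j+1}-\xi_j$, where the $\xi_j$ are Bernoulli $(v)$ variables, independent of each other and of $Y_n$. Then
$$P\{Y_j=x\}\le1/D,\qquad P\{Y_0\ge0\}\ge P\{\xi\le a-D\}. \tag{12}$$
By (4) we may choose $i$ so that
$$\mathbb E\sum_{j=0}^{n-1}w_i(j,Y_{j+1})\le mn/k. \tag{13}$$
We drop the subscript $i$ and suppose that $\pi>0$.

The Markov chain of Lemma 2.1 finishes at or above $a$ with probability $\pi$. Conditioned on this event, it is again a Markov chain. Let $p(j,x)$ be the probability that the conditioned chain is at $x$ at time $j$. Let $\tilde q(j,x)$ be its probability of an upward step from there, with $\tilde q=q$ where $p=0$.

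The conditioned path law has relative entropy $\log(1/\pi)$ with respect to the unconditioned one. The chain rule for relative entropy and Pinsker's inequality give
$$2\sum_{j<n}\sum_x p\,(\tilde q-q)^2\le\sum_{j<n}\sum_x p\,K(\tilde q,q)=\log(1/\pi). \tag{14}$$

Put $G(j,x)=\varepsilon+\sum_{y\le x}p(j,y)$. At a given point $(j,x)$ we compare
$$G(j+1,x)=G(j,x)-\tilde q\,p$$
with
$$G^*=G(j,x)-q\,p=(1-q)G(j,x)+qG(j,x-1).$$
The first is at least $G(j,x-1)$, and the second is at least $(1-\mu)G(j,x)$. Since $|\log s-\log t|\le|s-t|/\sqrt{st}$ for positive $s$ and $t$, their logarithms differ by at most
$$z(j,x)=\frac{p\,|\tilde q-q|}{\sqrt{(1-\mu)\,G(j,x)\,G(j,x-1)}}.$$
Applying Lemma 2.2 to $G^*$, we obtain
$$\log G(j+1,x)\ge(1-v)\log G(j,x)+v\log G(j,x-1)-w(j,x)K(v,\mu)-z(j,x).$$
Substitute $x=Y_{j+1}$, take expectations, and sum over $j$. By (12) and (13),
$$\mathbb E\log G(0,Y_0)-\mathbb E\log G(n,Y_n)\le\frac{mn}{k}K(v,\mu)+\frac1D\sum_{j<n}\sum_xz(j,x). \tag{15}$$

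The conditioned chain finishes at or above $a$, so $G(n,Y_n)=\varepsilon$. Also, $G(0,Y_0)$ equals $1+\varepsilon$ if $Y_0\ge0$ and equals $\varepsilon$ otherwise. By (12), the left side of (15) is at least the left side of (11).

Finally, for each $j$,
$$\sum_x\frac{p(j,x)}{G(j,x)G(j,x-1)}=\sum_x\Big\{\frac1{G(j,x-1)}-\frac1{G(j,x)}\Big\}\le\frac1\varepsilon.$$
The Cauchy–Schwarz inequality and (14) therefore give
$$\sum_{j<n}\sum_x z(j,x)\le\sqrt{\frac{\log(1/\pi)}2}\ \sqrt{\frac n{(1-\mu)\varepsilon}}.$$
This proves (11). ∎

**Theorem 3.2.** *For every $\mu\in(0,1)$ and $\alpha\in(0,1)$ there is a constant $A$ with the following property. If $\theta$ satisfies (3), $0<\eta\le\mu-\nu$, and*
$$\log(n\eta^2)\ge A+\frac{mn}{k}K(\mu-\eta,\mu), \tag{16}$$
*then every $\gamma\in\Gamma_m$ satisfies $\max_i\rho(\theta^i,\gamma)\ge(1-\alpha)\,n\eta$.*

**Proof.** Put $y=n\eta^2$ and $\beta=\alpha/4$. By (16), $y\ge e^A$. Apply Lemma 3.1 with
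$$v=\mu-\eta,\qquad \varepsilon=1/y,\qquad D=\lceil\beta n\eta\rceil,\qquad a=\lceil nv\rceil+2D.$$
Chebyshev's inequality gives $P\{\xi\le a-D\}\ge1-1/(4\beta^2y)$. For large $A$ the left side of (11) is therefore at least $\log y-1$. Since $\sqrt{ny}=n\eta\le D/\beta$, relations (11) and (16) show that either $\pi=0$ or
$$A-1\le\frac1\beta\sqrt{\frac{\log(1/\pi)}{2(1-\mu)}}.$$
Hence $\pi\le\beta$ if $A$ is large.

By the last assertion of Lemma 2.1, $\mathbb E_i(S_n-n\mu)_+\le\sqrt n$. We also have $n\mu-a\ge(1-2\beta)n\eta-3$ and $n\eta\ge e^{A/2}\sqrt n$. For large $A$ it follows that
$$\rho(\theta^i,\gamma)\ge(1-\beta)\{(1-2\beta)n\eta-3\}-\sqrt n\ge(1-4\beta)n\eta.$$
Each requirement on $A$ involves only $\mu$ and $\alpha$. ∎

## 4. Rules that attain the bounds

### 4.1. Bands

Our rules divide the $(j,S_j)$ plane into sloping bands and assign the machines to the bands in cyclic order. The fortune drifts down through a band whose machine pays at a rate below the slope of the band. It is unlikely to pass through a wide band whose machine pays at a higher rate. Two lemmas make this precise.

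**Lemma 4.1.** *Let $Z_1,\dots,Z_t$ be adapted to a filtration $\{\mathcal F_j\}$, with $|Z_j|\le1$ and $\mathbb E(e^{\lambda Z_j}\mid\mathcal F_{j-1})\le1$ for some $\lambda>0$. Let $N$ be the largest number of disjoint intervals of indices on each of which $\sum Z_j\ge\ell$. If $\lambda\ell\ge2$, then*
$$\mathbb EN\le2t\lambda^2e^{-\lambda(\ell-1)}. \tag{17}$$

**Proof.** Let $U_0=0$. Let $U_j=U_{j-1}+Z_j$ if this number lies in $[0,\ell)$, and let $U_j=0$ otherwise. Call $j$ an *alarm* if $U_{j-1}+Z_j\ge\ell$. When $j$ is not an alarm, $U_j\ge U_{j-1}+Z_j$. Hence every interval with $\sum Z_j\ge\ell$ contains an alarm.

Write $\mathbb E(e^{\lambda Z_j}\mid\mathcal F_{j-1})=1-c$, where $c\ge0$. Since $|Z_j|\le1$, we have $\mathbb E(e^{-\lambda Z_j}\mid\mathcal F_{j-1})\le2\cosh\lambda-1+c$. With $u=U_{j-1}\ge0$, this gives
$$\begin{aligned}\mathbb E\{\cosh\lambda(u+Z_j)\mid\mathcal F_{j-1}\}&\le\cosh\lambda u-c\sinh\lambda u+e^{-\lambda u}(\cosh\lambda-1)\\&\le\cosh\lambda u+\cosh\lambda-1.\end{aligned}$$
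A return to zero never increases the hyperbolic cosine, and at an alarm it lowers it by at least $\cosh\lambda\ell-1$. Since $\cosh\lambda U_t\ge\cosh\lambda U_0$, the expected number of alarms is at most
$$t\,\frac{\cosh\lambda-1}{\cosh\lambda\ell-1}.$$
Now use $\cosh\lambda-1\le\lambda^2e^\lambda/2$ and $\cosh\lambda\ell-1\ge e^{\lambda\ell}/4$. ∎

A *band* over a time interval $[s_0,s_1]$ is a set $\{(j,x):f_-(j)\le x<f_+(j)\}$, where $f_-$ and $f_+$ are affine with slopes at most 1. Play $j+1$ is *made from* the band if $(j,S_j)$ belongs to it. The band is *crossed* if $S_{s_0}\ge f_+(s_0)$ and $S_{s_1}<f_-(s_1)$.

**Lemma 4.2.** *Suppose that $f_-$ has slope $v$ and that $f_+-f_-\ge L>1$ on $[s_0,s_1]$. If the band is crossed, there is an interval of consecutive plays, all made from the band, on which $\sum(v-X_j)\ge L-1$.*

**Proof.** Let $s''$ be the first time in $[s_0,s_1]$ at which $S<f_-$. Let $s'-1$ be the last earlier time at which $S\ge f_+$. Then
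$$S_{s'}\ge S_{s'-1}\ge f_+(s')-1\ge f_-(s')+L-1.$$
Thus $s'<s''$, and plays $s'+1,\dots,s''$ are made from the band. Their total payoff is
$$S_{s''}-S_{s'}<v(s''-s')-(L-1).\qquad∎$$

### 4.2. Known best payoff probability

**Theorem 4.1.** *Fix $0\le\nu<\mu<1$, and let $k\to\infty$ and $n/(k\log k)\to\infty$. Uniformly over $\theta$ satisfying (3),*
$$\inf_{\gamma\in\Gamma_1}\max_i\rho(\theta^i,\gamma)=(1+o(1))\,\sigma\sqrt{2kn\log k}. \tag{18}$$
*The upper bound is attained, simultaneously for all $\theta$ with largest coordinate $\mu$, by a nonrandomized rule that depends only on $n$, $k$ and $\mu$.*

**Proof.** For the lower bound, fix $0<c<1$ and let $\eta=c\sigma\sqrt{2k\log k/n}$. Then $\eta\to0$, so $K(\mu-\eta,\mu)\sim\eta^2/(2\sigma^2)$. Hence
$$\frac nkK(\mu-\eta,\mu)=(c^2+o(1))\log k,$$
while $\log(n\eta^2)\ge\log k$ eventually. Condition (16) with $m=1$ thus holds eventually for any fixed $A$. Apply Theorem 3.2, and let $\alpha\to0$ and $c\to1$.

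For the upper bound put
$$\lambda=\sqrt{\frac{2k\log k}{\sigma^2n}},\qquad v=-\frac1\lambda\log(1-\mu+\mu e^{-\lambda}),\qquad L=2+\frac{\log k+2\log\log k}{\lambda},$$
and use the rule
$$E_{j+1}\equiv\Big\lfloor\frac{S_j-vj}{L}\Big\rfloor\pmod k. \tag{19}$$

Let $e^*$ be a best machine. It is played from the disjoint bands
$$vj+cL\le x<vj+(c+1)L,\qquad c\equiv e^*\pmod k.$$
Let $N$ be the number of these bands that are crossed during $[0,n]$. By the choice of $v$, the variables $Z_j=(v-X_j)1\{E_j=e^*\}$ satisfy the hypotheses of Lemma 4.1. Each crossed band yields an interval with $\sum Z_j\ge L-1$, by Lemma 4.2. These intervals are disjoint because the bands are. Therefore
$$\mathbb EN\le2n\lambda^2e^{-\lambda(L-2)}=\frac4{\sigma^2\log k}.$$

Among the bands with $-(N+1)k\le c\le-1$, there are $N+1$ that belong to $e^*$. The fortune starts on or above the upper edge of each, and at least one is not crossed. Hence $S_n\ge vn-(N+1)kL$, and
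$$\rho(\theta,\gamma)\le n(\mu-v)+kL(1+\mathbb EN).$$
Since $\lambda\to0$, we have $\mu-v\sim\sigma^2\lambda/2$ and $L\sim(\log k)/\lambda$. Each of the two terms on the right is asymptotic to $\sigma\sqrt{kn\log k/2}$. ∎

**Example.** *One working machine.* Let one machine pay with probability $1/2$ and the others never. A player who knows the wins on each machine can try the machines in rotation until one pays, and then keep to it. His regret is at most $k$, whatever the horizon. In the regime of Theorem 4.1, a player who knows only the time and his fortune has minimax regret asymptotic to $\sqrt{kn\log k/2}$.

### 4.3. Unknown best payoff probability

When $\mu$ is unknown, we replace the parallel bands of (19) by a fan containing all slopes. The fan is refined each time the number of plays doubles. A supplement allows several machines to share a band.

**Theorem 4.2.** *There are absolute constants $0<c_1<c_2$ such that, for all $n\ge1$, $k\ge2$ and $1\le m\le k$,*
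$$c_1\le\frac{V(n,k,m)}{\min\{n,\sqrt{kn(1+m^{-1}\log k)}\}}\le c_2. \tag{20}$$
*The upper bound is attained by a nonrandomized rule.*

**Proof.** *Lower bound.* Suppose first that $m\le\log k$ and $n\ge k$. Take $\mu=1/2$, $\nu=0$ and
$$\eta=\frac14\min\Big\{1,\sqrt{\frac{k\log k}{mn}}\Big\}.$$
Then $n\eta^2\ge k/16$. Since $K(\tfrac12-\eta,\tfrac12)\le4\eta^2$, the last term of (16) is at most $\tfrac14\log k$. So Theorem 3.2 applies with $\alpha=1/2$ once $k$ exceeds an absolute constant $k_0$. It gives $V\ge n\eta/2$, which is of the required order.

In the remaining cases, $m>\log k$, or $n<k$, or $k\le k_0$. The denominator of (20) is then at most an absolute multiple of $\min\{n,\sqrt{kn}\}$, and (2) suffices.

*The rule.* Put $l=\lceil\log k\rceil$. We may assume that $m\le l$, since unused values of the supplement can be discarded. Divide the machines into $\kappa=\lceil k/m\rceil$ nonempty classes of at most $m$ machines each. Regret never exceeds $n$, so it is enough to find a rule with regret $O(\sqrt{\kappa ln})$.

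Let $r^*=\lceil\log_2n\rceil$, and let $t_r=\lceil n2^{-r}\rceil$ for $0\le r\le r^*$. Then
$$t_{r^*}=1,\qquad t_0=n,\qquad t_{r-1}\le2t_r,\qquad n2^{-r}\le t_r\le2n2^{-r}.$$
For $1\le r\le r^*$ define
$$\Lambda_r=rl,\qquad\eta_r=\sqrt{\kappa\Lambda_r/t_r},\qquad\delta_r=5\eta_r/\kappa,$$
and put $b_{r^*}=1$ and $b_{r-1}=b_r+13\eta_rt_{r-1}$.

The first play is on machine 1. Stage $r$ consists of the plays $j+1$ with $t_r\le j<t_{r-1}$, so the stages occur in the order $r^*,\dots,1$. In stage $r$ the fortune selects the class numbered
$$\Big\lfloor\frac{S_j+b_r}{j\,\delta_r}\Big\rfloor\pmod\kappa. \tag{21}$$
The supplement $M_j$ names the member of this class with the largest index
$$\frac{\text{its wins in stage }r\ +\ r/\eta_r}{\text{its plays in stage }r}. \tag{22}$$
An untried machine has index $+\infty$, and ties are broken in a fixed order. When $m=1$, formula (21) is the whole rule.

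*Crossings in one stage.* Fix $\theta$, a best machine $e^*$, and a stage $r$. We omit the subscript $r$ from $\Lambda$, $\eta$ and $\delta$. Consider the bands over $[t_r,t_{r-1}]$ with edges
$$f_-(j)=c\delta j-b_r,\qquad f_+(j)=(c+1)\delta j-b_r, \tag{23}$$
where $(c+1)\delta\le\mu-3\eta$ and $c$ is congruent modulo $\kappa$ to the number of the class of $e^*$. Let $N_r$ be the number of these bands that are crossed. We shall prove that
$$\mathbb EN_r\le3\cdot2^{-r}. \tag{24}$$

Take one such band, and write its lower slope as $v=\mu-3\zeta$, where $\zeta=y\eta$ and $y\ge1$. If $v\le0$ the band cannot be crossed, since $S_j\ge0$. We may therefore assume that $\eta\le\zeta<1/3$. Put $g=\Lambda/\eta$. Then $g\ge3$, $g\ge m$ and $g\ge mr/\eta$. The width of the band is at least $t_r\delta=5g$.

Represent the payoffs of each machine in this stage by an infinite Bernoulli sequence, independently for different machines. Let $W_e(u)$ be the sum of the first $u$ terms for machine $e$, minus $(\mu-\zeta)u$. Call a member of the class of $e^*$ *poor* if $\theta_e<\mu-2\zeta$, and for such a machine put $H_e=\sup_{u\ge0}W_e(u)$.

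By Hoeffding's lemma [10], a variable $Z$ with values in an interval of length 1 and mean at most $-\zeta$ satisfies $\mathbb Ee^{8\zeta Z}\le1$. The maximal inequality for nonnegative supermartingales therefore gives
$$P\{\inf_uW_{e^*}(u)<-r/\eta\}\le e^{-8yr}. \tag{25}$$
It also gives $P\{H_e>h\}\le e^{-8\zeta h}$ for each poor machine, so that $\mathbb Ee^{4\zeta H_e}\le2$. By independence,
$$P\Big\{\sum_{e\text{ poor}}H_e>g\Big\}\le2^me^{-4y\Lambda}. \tag{26}$$

Suppose that neither of the events in (25) and (26) occurs. The index (22) of $e^*$ is then always at least $\mu-\zeta$. A member $e$ of its class that has had $u$ plays is therefore played again only if $W_e(u)\ge-r/\eta$. Hence $W_e(u)\ge-r/\eta-1$ for every count $u$ that it reaches.

The contribution of the plays $u+1,\dots,u'$ of a poor machine $e$ to $\sum(v-X_j)$ is at most $W_e(u)-W_e(u')$. Over any interval of plays, the poor machines thus contribute at most
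$$\sum_{e\text{ poor}}(H_e+r/\eta+1)\le3g.$$
If the band is crossed, Lemma 4.2 gives an interval of plays, all in the class of $e^*$, on which $\sum(v-X_j)\ge5g-1$. On that interval the variables
$$Z_j=(v-X_j)\,1\{\theta_{E_j}\ge\mu-2\zeta\}$$
have sum at least $2g-1$.

Under the unconditioned law, these $Z_j$ satisfy the hypotheses of Lemma 4.1 with $\lambda=8\zeta$. Take $\ell=2g-1$, so that $\ell-1\ge g$ and $\lambda\ell\ge8y\Lambda\ge2$. The stage has at most $t_r$ plays. Hence an interval with such a sum exists with probability at most
$$128\,t_r\zeta^2e^{-8\zeta g}=128\,\kappa\Lambda y^2e^{-8y\Lambda}.$$

We have $m\le\Lambda$, $r\le\Lambda$, $\kappa\le e^{\Lambda}$ and $\Lambda y^2\le e^{2y\Lambda-2}$. Adding (25) and (26), we find that the band is crossed with probability at most
$$e^{-8yr}+e^{-3y\Lambda}+18e^{-5y\Lambda}\le20e^{-3yr}.$$
Successive bands in (23) have slopes differing by $\kappa\delta=5\eta$, so their values of $y$ differ by more than 1. Summing over the bands gives $\mathbb EN_r\le22e^{-3r}$, which implies (24).

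*Passing from one stage to the next.* Let
$$d_r=\Big(\mu-\frac{S_{t_r}+b_r}{t_r}\Big)_+,$$
so that $d_{r^*}=0$. Consider the interval of slopes with right endpoint $\mu-d_r-3\eta_r$ and length
$$(N_r+2)\kappa\delta_r=5\eta_r(N_r+2).$$
It contains both slopes of at least $N_r+1$ of the bands (23). At time $t_r$ the fortune lies on or above the upper edge of each of them, and at least one is not crossed. Hence
$$\frac{S_{t_{r-1}}+b_r}{t_{r-1}}\ge\mu-d_r-13\eta_r-5\eta_rN_r.$$
By the definition of $b_{r-1}$, this gives $d_{r-1}\le d_r+5\eta_rN_r$.

Finally, $n\mu-S_n\le b_0+nd_0$. Using (24), we obtain
$$\begin{aligned}\rho(\theta,\gamma)&\le1+\sum_{r=1}^{r^*}\big(13\eta_rt_{r-1}+15\eta_r\,n2^{-r}\big)\\&\le1+41\sum_{r=1}^{r^*}\eta_rt_r\ \le\ 1+41\sqrt{2\kappa ln}\,\sum_{r=1}^\infty\sqrt r\,2^{-r/2}.\end{aligned}$$
The series converges, and the proof is complete. ∎

Theorem 4.1 with $\mu=1/2$ shows that
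$$V(n,k,1)\ge(1-o(1))\sqrt{kn\log k/2}$$
when $k\to\infty$ and $n/(k\log k)\to\infty$. We have not determined the exact constant when $\mu$ is unknown.
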